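\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sign}{Sign}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}

\title{\bf Predefined-Time Localization and Circumnavigation of a Maneuvering Target using Bearing-Only Measurements:\\ A Sharp Small-Noise Uncertainty Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately a planar single-integrator agent, which knows its own position, can circumnavigate a maneuvering target using bearings with errors of at most $\varepsilon$. The target motion is arbitrary apart from a known speed bound and a known bound $L$ on its $k$th derivative, $k\ge2$. The desired radius is $d^*$, and the angular velocity may deviate from its desired value by a fixed amount $\rho>0$. We prove that, as $\varepsilon\to0$, the smallest worst-case steady-state radius error over all controllers is asymptotic to
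\[
c_k\,L^{1/k}(d^*\varepsilon)^{1-1/k}/\rho ,
\]
where $c_k$ is given explicitly by Favard constants and $c_2=\sqrt2$. For small noise, a causal controller comes within any factor $1+\eta$ of this value, in predefined time, without collision, and from every nonzero initial distance. Its speed is unrestricted during an initial acquisition phase. A variant that does not know $\varepsilon$ has zero localization and radius errors when there is no noise, and loses only a further factor $2^{1/k}$ at all small noise levels. This factor is optimal among exact controllers whose noise-free bearing depends continuously on the target.
\end{abstract}

\section{INTRODUCTION}

Circumnavigation, in which an agent circles a target at a chosen distance, is a basic maneuver in surveillance, escort and inspection. When the target does not cooperate and the only sensor is a direction finder, the agent must infer the range from the effect of its own motion on the bearing. The same input then serves both estimation and regulation, which makes \emph{Bearing-only Target Localization and Circumnavigation} (BoTLC) a dual control problem \cite{feldbaum}.

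The estimator and controller of \cite{deghat2010} converge exponentially for a stationary target. For a slowly moving target they converge to a neighborhood of the desired orbit \cite{deghat2014}, and the residual error was removed for constant-velocity targets in \cite{sui2024}. Finite-time convergence was obtained in \cite{chen2023}. Sui and Deghat \cite{source} then asked for the target position, the radius $d^*$ and the angular velocity $\omega^*$ all to be attained in predefined time. Their analysis concerns a stationary target, exact bearings, and an initial estimate within $d^*$ of the target. They leave moving targets and noise for future work, as does their recent study \cite{sui2026} of estimators that avoid differentiating the bearing. Time-varying target velocity is described as an open challenge in \cite{torok}, where a learned estimator is evaluated by simulation.

Classical observability results show that the agent has to outmaneuver the target \cite{nardone,fogel}. For a maneuvering target, some departure from uniform circling is therefore needed to hold the radius. This paper finds the exact small-noise rate of exchange between these two objectives of \cite{source}. For a target with acceleration at most $L$, the best achievable worst-case errors satisfy
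\[
(\text{radius error})\times(\text{angular velocity error})\sim\sqrt{2Ld^*\varepsilon}
\]
as the noise bound $\varepsilon$ tends to zero with the angular velocity tolerance fixed. The contributions below are for a planar single integrator and for targets with known bounds on their speed and $k$th derivative, $k\ge2$.

\begin{itemize}
\item We prove a lower bound that holds for every controller (Theorem~\ref{thm:lower}), and construct a global, collision-free, predefined-time controller that matches it for small noise (Theorem~\ref{thm:upper}). This gives the asymptotic minimax error, including its constant (Theorem~\ref{thm:minimax}). As in \cite{source}, no speed limit is imposed on the agent. Our controller has uniformly bounded speed after acquisition.

\item A version of the controller that does not know the noise level has zero localization and radius errors, after the predefined time, for every such target when the bearings are exact. With small noise it is within a factor arbitrarily close to $2^{1/k}$ of the minimax error (Theorem~\ref{thm:upper}). Under a continuity condition, no exact controller has a smaller factor (Theorem~\ref{thm:price}).
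\end{itemize}

To our knowledge, neither the minimax error nor exact circumnavigation of this class of targets has been obtained before. The closest analogue is in numerical differentiation. There, the optimal error under noise $\varepsilon$ has the same order $L^{1/k}\varepsilon^{1-1/k}$ \cite{levant}, and Seeber and Haimovich \cite{seeber} showed that exactness costs a factor $\sqrt2$ when $k=2$. Their result suggested the question answered by Theorem~\ref{thm:price}. We also use the classical duality between inequalities for derivatives and approximation of one function class by another \cite{korneichuk,arestov}. Our estimator follows the optimal recovery approach \cite{micchelli}, in the form of McShane's extension formula \cite{mcshane}. The new elements are the reduction of the closed-loop problem to this duality, a sparse probing signal that is asymptotically extremal at all small time scales at once, and a feedback law that preserves the sharp constant.

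\section{PRELIMINARIES}

\subsection{Useful Lemmas}

Vectors carry the Euclidean norm. Writing $\norm{f^{(k)}}_\infty\le A$ means that $f^{(k-1)}$ exists and is $A$-Lipschitz. Throughout, $k\ge2$ is an integer, $\beta=1-1/k$, and
\begin{equation}\label{eq:ck}
K_i=\frac4\pi\sum_{j\ge0}\Big(\frac{(-1)^j}{2j+1}\Big)^{i+1},\qquad
c_k=\frac{k}{(k-1)^{\beta}}\,\frac{K_k^{1/k}}{K_1}.
\end{equation}
The $K_i$ are the Favard constants. From $K_1=\pi/2$, $K_2=\pi^2/8$ and $K_3=\pi^3/24$ we get $c_2=\sqrt2$ and $c_3=(9/4)^{1/3}$.

\begin{lemma}[Kolmogorov \cite{kolmogorov}, Stein \cite{stein}]\label{lem:KS}
Let $m\in\{1,\infty\}$ and $0<i<k$. If $f:\R\to\R$ and its weak derivative $f^{(k)}$ belong to $L^m(\R)$, then
\[
\norm{f^{(i)}}_m\le K_{k-i}\,K_k^{-(1-i/k)}\,\norm{f}_m^{1-i/k}\,\norm{f^{(k)}}_m^{i/k}.
\]
\end{lemma}

The same inequality holds for $f:\R\to\R^2$. To see this, apply it to $a^\top f$ for unit vectors $a$. Then take the supremum over $a$ if $m=\infty$, or average over $a$ and use H\"older's inequality if $m=1$.

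Applying Markov's inequality to the Taylor polynomial of degree $k-1$ gives the following local version. On any interval of length $w$,
\begin{equation}\label{eq:markov}
\norm{\dot f}_\infty\le C_k\big(w^{-1}\norm{f}_\infty+w^{k-1}\norm{f^{(k)}}_\infty\big),
\end{equation}
where $C_k$ depends only on $k$.

\begin{lemma}[Fan \cite{fan}, Glicksberg \cite{glicksberg}]\label{lem:fan}
Let $\mathcal K$ be a nonempty compact convex subset of a locally convex Hausdorff space. If a set-valued map $\Gamma$ from $\mathcal K$ to itself has nonempty convex values and a closed graph, then $g\in\Gamma(g)$ for some $g\in\mathcal K$.
\end{lemma}

\subsection{Background and Notations}

The target is at $x(t)\in\R^2$. The agent is at $y(t)\in\R^2$, knows $y(t)$, and obeys $\dot y=u$. Put $d=\norm{x-y}$ and $\varphi=(x-y)/d$, and let $\theta$ be a continuous choice of the angle of $\varphi$. Counterclockwise rotation by $\alpha$ is denoted by $R(\alpha)$. The desired radius and angular velocity are $d^*>0$ and $\omega^*>0$.

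\begin{assumption}\label{as:target}
For known constants $v,L>0$, the target belongs to
\[
\X=\big\{x:[0,\infty)\to\R^2 \;:\; \norm{\dot x}_\infty\le v,\ \norm{x^{(k)}}_\infty\le L\big\}.
\]
\end{assumption}

Fix $L_2>0$ such that $\norm{\ddot x}_\infty\le L_2$ on $\X$. For $k=2$ take $L_2=L$. For $k>2$, apply \eqref{eq:markov} with order $k-1$ to $\dot x$ on unit intervals.

\begin{assumption}\label{as:noise}
The agent measures $\varphi_m(t)=R(n(t))\varphi(t)$, where the noise $n$ is Borel measurable and $|n(t)|\le\varepsilon$ for all $t$.
\end{assumption}

The lower bounds use a very broad notion of controller.

\begin{definition}\label{def:controller}
A \emph{record} is a triple $(y,\varphi_m,\hat x)$ of functions on $[0,\infty)$, where $y$ is locally absolutely continuous and $\hat x$ is the estimate of the target position. A \emph{controller} is a set of records, namely those that obey its estimation and control laws. An \emph{$\varepsilon$-run} consists of one of these records, a target and a noise, such that $d(t)>0$ for all $t$ and Assumptions~\ref{as:target} and~\ref{as:noise} hold. The controller is \emph{admissible at level $\varepsilon$} if a run exists for every $x\in\X$, every $y(0)\ne x(0)$ and every noise bounded by $\varepsilon$.
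\end{definition}

This allows discontinuous, time-varying and even noncausal laws. Taking suprema over all $\varepsilon$-runs, define
\[
E_d(\varepsilon)=\sup\limsup_{t\to\infty}|d-d^*|,\quad
E_x(\varepsilon)=\sup\limsup_{t\to\infty}\norm{\hat x-x},\quad
E_\omega(\varepsilon)=\sup\limsup_{t\to\infty}|\dot\theta-\omega^*|.
\]
Null sets of times are ignored in all statements about derivatives. The quantity that will govern these errors is
\begin{equation}\label{eq:D}
D(\varepsilon,\rho)=c_kL^{1/k}(d^*\varepsilon)^{\beta}/\rho .
\end{equation}

\subsection{Problem Statements}

\begin{problem}[Optimal Circumnavigation]\label{pr:opt}
Given a tolerance $\rho>0$, determine the small-noise behavior of
\[
E^*(\varepsilon,\rho)=\inf\big\{E_d(\varepsilon):\text{the controller is admissible at level $\varepsilon$ and }E_\omega(\varepsilon)\le\rho\big\}.
\]
Approach this value with a causal controller whose error bounds hold from a predefined time $T_c>0$ onward.
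\end{problem}

\begin{problem}[Exact Circumnavigation]\label{pr:exact}
Without knowing $\varepsilon$, ensure $|\dot\theta-\omega^*|\le\rho$ for $t\ge T_c$, together with $\hat x=x$ and $d=d^*$ for $t\ge T_c$ when there is no noise. Determine what this requirement costs when noise is present.
\end{problem}

\section{PROPOSED ALGORITHM}\label{sec:alg}

Fix $\rho,T_c>0$ and an optimality margin $\eta\in(0,1)$. The constants of the algorithm are
\begin{equation}\label{eq:par}
\begin{gathered}
\gamma=\frac\eta5,\qquad \rho_0=(1-\gamma)\rho,\qquad \Omega=\omega^*+\rho,\qquad
\kappa_0=2(v+\Omega d^*),\qquad \kappa_1=\frac{\gamma\rho d^*}{4},\\
w=\min\Big\{\frac{T_c}{24},\frac{\gamma d^*}{25\kappa_0},\frac{\kappa_1}{2L_2}\Big\},\qquad
r_a=\frac{\kappa_0w}{2},\qquad
r_1=\min\Big\{\gamma d^*,\frac{\kappa_1}{4(\Omega+2/w)}\Big\}.
\end{gathered}
\end{equation}
The algorithm also takes a nominal noise level $\bar\varepsilon\ge0$. We use $\bar\varepsilon=\varepsilon$ for Problem~\ref{pr:opt} and $\bar\varepsilon=0$ for Problem~\ref{pr:exact}.

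\subsection{Target Acquisition}

The agent first flies a sequence of straight legs. Put $\Lambda=\max\{20,2d^*/r_a\}$. If the $i$th leg overall, $i\ge1$, has length $s$, it is flown at speed $\max\{\Lambda v,2^{i+1}s/T_c\}$.

\begin{enumerate}
\item[(A1)] Fly legs of length $d^*$ in the direction $R(\pi/2)\varphi_m(0)$. Stop when, at the end of a leg, the angle between $\varphi_m$ and $\varphi_m(0)$ is at least $\pi/4$. Let $\bar d$ be three times the distance flown.
\item[(A2)] While $\bar d>r_a/2$, read $\varphi_m$, fly a leg of length $\bar d/2$ in the direction $R(\pi/6)\varphi_m$, and replace $\bar d$ by $4\bar d/5$.
\item[(A3)] Store the current values $\hat x_1=y$ and $e_1=\varphi_m$. Fly a leg of length $d^*$ in the direction $-e_1$, and call the arrival time $t_1$.
\end{enumerate}
Before $t_1$ the estimate plays no role, and we set $\hat x=y$.

\subsection{Probing Signal}

Let $j_0=\lceil1/\eta\rceil\ge2$, and put $h_j=2^{-j}j^{-6}$. For $j\ge j_0$, a \emph{burst of level $j$} is an interval
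\[
[\,m2^{-j},\ m2^{-j}+j^2h_j),\qquad m\text{ an odd integer}.
\]
Divide each burst into $j$ \emph{slots} of length $jh_j$, numbered $i=0,\dots,j-1$. Slot $i$, with left endpoint $\tau$, carries the square wave
\[
\sign\sin\frac{\pi(t-\tau)}{(1+i/j)h_j}.
\]
Let $q(t)$ be the value of the square wave in the highest-level burst containing $t$. Set $q(t)=0$ if $t$ lies in no burst or in infinitely many. Then $q$ is $1$-periodic and $|q|\le1$. In each unit interval, the set $\{q\ne0\}$ has measure at most $\frac12\sum_{j\ge j_0}j^{-4}\le\eta$.

The reference angle and the reference frame are
\begin{equation}\label{eq:frame}
\vartheta(t)=\vartheta_0+\omega^*t+\rho_0\int_0^tq(s)\,ds,\qquad
e=(\cos\vartheta,\sin\vartheta)^\top,\qquad \bar e=R(\pi/2)e,
\end{equation}
where $\vartheta_0$ is chosen at time $t_1$ so that $e(t_1)=e_1$.

\subsection{Target Estimator}

Let $\sigma_0>0$ be the constant supplied by Lemma~\ref{lem:key} below, and let $\bar\sigma=(1+\gamma)d^*\bar\varepsilon$. For $\sigma\ge0$, define
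\begin{equation}\label{eq:MG}
M(\sigma)=\frac{(1+\gamma)c_k(2L)^{1/k}}{\rho_0}\max\big\{\sigma^\beta,\ \sigma_0^{-1/k}\sigma\big\},\qquad
G(\sigma)=\tfrac12M(2\bar\sigma)+M\big((\sigma-\bar\sigma)_+\big).
\end{equation}
For $t\ge t_1+w$, the lateral residual of a candidate trajectory $\xi\in\X$ and the estimate of the radial error are
\begin{equation}\label{eq:phat}
S_t(\xi)=\max_{s\in[t-w,t]}\big|\bar e(s)^\top(\xi(s)-\hat x(s))\big|,\qquad
\hat p(t)=\sup_{\xi\in\X}\Big\{e(t)^\top(\xi(t)-\hat x(t))-G(S_t(\xi))\Big\}.
\end{equation}
For $t<t_1+w$, set $\hat p(t)=0$. Starting from $\hat x(t_1)=\hat x_1$, the estimator is
\begin{equation}\label{eq:est}
\dot{\hat x}=\hat v+\kappa(\mu_1e+\mu_2\bar e),\qquad \mu_1\in\Sign(\hat p),\qquad \mu_2\in\Sign(\bar e^\top\varphi_m).
\end{equation}
Here $\Sign$ is the sign function with $\Sign(0)=[-1,1]$, as is usual for relay systems \cite{filippov}. Let $t_2=t_1+12w$, and let $\Pi$ be the projection onto the disc of radius $v$ about the origin. The velocity estimate and the gain are
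\begin{equation}\label{eq:gain}
(\hat v,\kappa)=
\begin{cases}
(0,\kappa_0), & t_1\le t<t_2,\\[2pt]
\Big(\Pi\big[(\hat x(t)-\hat x(t-w))/w\big],\ \kappa_1\Big), & t\ge t_2.
\end{cases}
\end{equation}

\subsection{Circumnavigation Controller}

For $t\ge t_1$, the control input is
\begin{equation}\label{eq:ctrl}
u=\dot{\hat x}-d^*(\omega^*+\rho_0q)\,\bar e .
\end{equation}
By (A3) and \eqref{eq:frame}, this keeps $y=\hat x-d^*e$. After acquisition the measurement enters only through the sign of $\bar e^\top\varphi_m$, which tells the agent on which side of the reference direction the target appears.

\section{STABILITY ANALYSIS}

Section~\ref{sec:prelim} establishes the accuracy of the estimator and analyzes the closed loop up to time $t_2$. Section~\ref{sec:general} extends the bounds to all later times. Section~\ref{sec:indist} prepares the lower bounds, and Section~\ref{sec:main} contains the main results. Assumptions~\ref{as:target} and~\ref{as:noise} are in force throughout. The results on the proposed algorithm also need the noise to be small.

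\begin{assumption}\label{as:small}
We have $\varepsilon,\bar\varepsilon\in[0,\varepsilon_0]$. Here $\varepsilon_0\in(0,\pi/24]$ is fixed so small that $\sigma_*=(1+\gamma)d^*\varepsilon_0$ satisfies
\[
2\sigma_*\le\sigma_0,\qquad 2M(\sigma_*)+\sigma_*<r_1,\qquad \sigma_*\le\gamma D(\varepsilon_0,\rho).
\]
\end{assumption}

Such an $\varepsilon_0$ exists because $\sigma_0$ does not depend on the noise levels and $0<\beta<1$. The last inequality implies $(1+\gamma)d^*\varepsilon\le\gamma D(\varepsilon,\rho)$ for all $\varepsilon\le\varepsilon_0$.

\subsection{Preliminary Results}\label{sec:prelim}

\begin{lemma}\label{lem:acq}
If $d(0)>0$ and $\varepsilon\le\pi/24$, acquisition ends after finitely many legs at a time $t_1\le T_c/2$. Moreover, $d>0$ on $[0,t_1]$ and $\norm{x(t_1)-\hat x_1}\le r_a$.
\end{lemma}

\begin{proof}
The $i$th leg lasts at most $2^{-i-1}T_c$, so all legs together last at most $T_c/2$. While the agent flies a distance $s$, the target moves at most $s/\Lambda\le s/20$.

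Count all of (A1) as one straight flight. The direction $b$ of each flight makes an angle of at least $\pi/6-\pi/24=\pi/8$ with the true bearing at its start. After a distance $s>0$ we therefore have $d\ge s\sin(\pi/8)-s/20>0$.

In (A1), $\norm{x-y+sb}\le d(0)+s/20$. For large $s$, the true bearing is thus within $\arcsin(1/10)$ of $-b$, which is perpendicular to $\varphi_m(0)$. Hence (A1) stops. When it does, the true bearing makes an angle of at least $\pi/4-2\varepsilon\ge\pi/6$ with $\varphi(0)$. The vector $x-y$ has then changed by at least $d/2$, so $d\le2(s+s/20)\le\bar d$.

Suppose that $d\le\bar d$ at the start of a leg of (A2). The angle between $b$ and $\varphi$ is less than $\pi/4$. Since $\norm{d\varphi-\bar db/2}$ is convex in $d$, the distance after the leg is at most
\[
\bar d\max\Big\{\tfrac12,\sqrt{\tfrac54-\cos\tfrac\pi4}\Big\}+\frac{\bar d}{40}<\frac{4\bar d}{5}.
\]
So (A2) preserves $d\le\bar d$ and ends with $d\le r_a/2$. During (A3) the target moves at most $d^*/\Lambda\le r_a/2$.
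\end{proof}

Let $P(s)=\int_0^s\sign\sin s'\,ds'$ be the $2\pi$-periodic triangle wave. The probing signal reproduces $P$ at every small scale and close to every time.

\begin{lemma}\label{lem:burst}
Fix $N>0$. For all small $\lambda>0$, every interval of length $\lambda\log^7(1/\lambda)$ contains an interval $[\tau,\tau+N\lambda']$ such that
\[
\lambda'=(1+o(1))\lambda,\qquad \max_{0\le s\le N}\Big|\int_\tau^{\tau+\lambda's}q(t)\,dt-\lambda'P(s)\Big|=o(\lambda).
\]
The error terms, as $\lambda\to0$, are uniform in the position of the interval.
\end{lemma}

\begin{proof}
Choose $j$ with $h_j\le\pi\lambda<h_{j-1}$. Then $j\to\infty$, $j=O(\log(1/\lambda))$ and $h_{j-1}/h_j=2+O(1/j)$. So for some $i\in\{0,\dots,j-1\}$ the number $\lambda'=(1+i/j)h_j/\pi$ equals $(1+O(1/j))\lambda$.

Every interval of length $3\cdot2^{-j}$ contains a burst $B$ of level $j$, and $3\cdot2^{-j}\le3\pi j^6\lambda\le\lambda\log^7(1/\lambda)$ for small $\lambda$. Let $\tau$ be the left endpoint of slot $i$ of $B$. For large $j$ this slot has length $jh_j>N\lambda'$.

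It remains to bound the part of $B$ that higher levels overwrite. Let $j'>j$. The left endpoint of $B$ is an even multiple of $2^{-j'}$. A burst of level $j'$ starts at an odd multiple of $2^{-j'}$ and is shorter than $2^{-j'}$, so it meets $B$ only if it starts in the interior of $B$. There are at most $2^{j'}|B|$ such bursts, each of length $2^{-j'}(j')^{-4}$. The overwritten set therefore has measure at most
\[
j^2h_j\sum_{j'>j}(j')^{-4}\le\frac{h_j}{3j}=o(\lambda).
\]
On the rest of the slot, $q(t)=\sign\sin((t-\tau)/\lambda')$. Integration gives the claim.
\end{proof}

The next lemma is the central estimate. It bounds the distance between two targets whose lateral coordinates nearly agree.

\begin{lemma}\label{lem:key}
There is $\sigma_0>0$, depending only on $k,L,\omega^*,\rho,\eta,w$, for which the function $M$ in \eqref{eq:MG} has the following property. Let $I$ be a closed interval of length $w$, and let $\sigma\ge0$. If $\zeta:I\to\R^2$ satisfies $\norm{\zeta^{(k)}}_\infty\le2L$ and $|\bar e^\top\zeta|\le\sigma$ on $I$, then $\norm{\zeta}\le M(\sigma)$ on $I$.
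\end{lemma}

\begin{proof}
\textbf{Part I: a test function.} We claim that there are $N>0$ and $\psi\in C_c^\infty(0,N)$ with
\begin{equation}\label{eq:psi}
\int P\psi^{(k)}=1,\qquad \norm{\psi}_1\le\Big(1+\frac\gamma2\Big)\frac{K_k}{K_1},\qquad \norm{\psi^{(k)}}_1\le\Big(1+\frac\gamma2\Big)\frac1{K_1}.
\end{equation}
Let $\Phi_0=\sign\sin$, and let $\Phi_i$ be the periodic antiderivative of $\Phi_{i-1}$ with mean zero. These are the Euler perfect splines. In each period $\Phi_k$ has one maximum $K_k$ and one minimum $-K_k$, and is monotone between them \cite{korneichuk}. Hence $\int_0^{2\pi}|\Phi_{k-1}|=4K_k$. Also, $\Phi_0$ has variation $4$ per period.

Let $\Psi$ be the convolution of $-\Phi_{k-1}$ with a nonnegative mollifier. Over one period,
\[
\int|\Psi|\le4K_k,\qquad \int|\Psi^{(k)}|\le4,\qquad \int P\Psi^{(k)}=-\int\Phi_0\Psi^{(k-1)}.
\]
The last integral tends to $2\pi=4K_1$ as the mollifier narrows. Fix a mollifier for which it exceeds $4K_1/(1+\gamma/2)$. Multiply $\Psi$ by a smooth cutoff that equals one on $m$ consecutive periods in $(0,\infty)$ and has two transitions of fixed shape. Each of the three integrals, now over $\R$, becomes $m$ times its value per period plus $O(1)$. Taking $m$ large and normalizing gives \eqref{eq:psi}.

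\textbf{Part II: small $\sigma>0$.} Define $\lambda$ by $\sigma=2(k-1)K_kL\lambda^k$. By \eqref{eq:ck},
\begin{equation}\label{eq:balance}
\frac{2LK_k\lambda^k+\sigma}{K_1\lambda}=c_k(2L)^{1/k}\sigma^\beta .
\end{equation}
All error terms below refer to $\sigma\to0$ and are uniform in $\zeta$, $\vartheta_0$ and the intervals involved.

Let $W$ be any closed subinterval of $I$ of length $w'=\lambda^{1-1/(2k)}$. Suppose that $Z=\max_W\norm{\zeta}$ is attained at $t_*$. By Lemma~\ref{lem:burst}, $W$ contains an interval $J=[\tau,\tau+N\lambda']$ of the kind described there, all of whose points are within $\lambda\log^7(1/\lambda)=o(w')$ of $t_*$. Since $(w')^k\le\lambda^{k-1}$, inequality \eqref{eq:markov} on $W$ gives
\begin{equation}\label{eq:frozen}
\norm{\zeta(t)-\zeta(t_*)}=o(Z+\lambda^{k-1}),\qquad t\in J.
\end{equation}

Put $\zeta_1=e(\tau)^\top\zeta$, $\zeta_2=\bar e(\tau)^\top\zeta$ and $\alpha=\vartheta-\vartheta(\tau)$. The hypothesis reads $|\zeta_2\cos\alpha-\zeta_1\sin\alpha|\le\sigma$. At $t=\tau+\lambda's\in J$ we have $\alpha=O(\lambda)$, and Lemma~\ref{lem:burst} gives
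\[
\tan\alpha=\lambda'\big(\omega^*s+\rho_0P(s)\big)+o(\lambda).
\]
Together with \eqref{eq:frozen}, this shows that for $0\le s\le N$,
\[
\Big|\zeta_2(\tau+\lambda's)-\zeta_1(\tau)\lambda'\big(\omega^*s+\rho_0P(s)\big)\Big|\le\sigma+o(\lambda Z+\lambda^k).
\]
Integrate the expression inside the absolute value against $\psi^{(k)}$. The term $\omega^*s$ contributes zero because $k\ge2$. After $k$ integrations by parts, the term in $\zeta_2$ contributes at most $2L(\lambda')^k\norm{\psi}_1$ in absolute value. By \eqref{eq:psi},
\[
\rho_0\lambda'|\zeta_1(\tau)|\le\Big(1+\frac\gamma2\Big)\frac{2LK_k\lambda^k+\sigma}{K_1}+o(\lambda Z+\lambda^k).
\]
Also $|\zeta_2(\tau)|\le\sigma=o(\lambda^{k-1})$, so \eqref{eq:frozen} gives $Z\le|\zeta_1(\tau)|+o(Z+\lambda^{k-1})$. Since $\lambda^{k-1}$ is a constant multiple of $\sigma^\beta$, \eqref{eq:balance} yields
\[
(1-o(1))Z\le\Big(1+\frac\gamma2+o(1)\Big)\frac{c_k(2L)^{1/k}\sigma^\beta}{\rho_0}.
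\]
The intervals $W$ cover $I$. This proves the lemma for $0<\sigma\le\sigma_0$, with $\sigma_0$ small enough.

\textbf{Part III: other values of $\sigma$.} The case $\sigma=0$ follows by letting $\sigma\downarrow0$. For $\sigma>\sigma_0$, apply Part II to $(\sigma_0/\sigma)\zeta$.
\end{proof}

\begin{remark}
Equation \eqref{eq:frozen} explains why sparse probing is enough. A range error of order $\lambda^{k-1}$ takes much longer to build up than the time of order $\lambda$ needed to detect it. Each time scale therefore needs only a vanishing share of the time, and during that share it can use the whole amplitude $\rho_0$.
\end{remark}

\begin{lemma}\label{lem:phat}
For every continuous path $\hat x$, every $x\in\X$ and every $t\ge t_1+w$,
\[
\big|\hat p(t)-e(t)^\top(x(t)-\hat x(t))\big|\le G(S_t(x)).
\]
Moreover, $\hat p$ is measurable in $t$, and changing $\hat x$ by at most $\delta$ on $[t-w,t]$ changes $\hat p(t)$ by at most $\delta+M(\delta)$.
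\end{lemma}

\begin{proof}
The function $M$ is nondecreasing. It is subadditive because $M(\sigma)/\sigma$ is nonincreasing. Hence, for all $\sigma,\sigma'\ge0$,
\begin{equation}\label{eq:G}
M(\sigma+\sigma')\le G(\sigma)+G(\sigma'),\qquad |G(\sigma)-G(\sigma')|\le M(|\sigma-\sigma'|).
\end{equation}
Taking $\xi=x$ in \eqref{eq:phat} gives the required lower bound on $\hat p$. For any $\xi\in\X$, Lemma~\ref{lem:key} applied to $\xi-x$ gives
\[
e(t)^\top(\xi(t)-x(t))\le M\big(S_t(\xi)+S_t(x)\big)\le G(S_t(\xi))+G(S_t(x)),
\]
and the upper bound follows. On $[t_1+w,\infty)$, $\hat p$ is a supremum of continuous functions of $t$, so it is measurable. The last claim follows from the second inequality in \eqref{eq:G}.
\end{proof}

Whenever $d>0$, the quantity $\bar e^\top\varphi_m$ has the same sign as
\[
H=\bar e^\top R(n)(x-\hat x+d^*e),
\]
which is defined for every $\hat x$. We analyze \eqref{eq:est} with $H$ in place of $\bar e^\top\varphi_m$. Lemmas~\ref{lem:early} and~\ref{lem:late} will show that $d>0$ along every solution, so the two forms have the same solutions.

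\begin{lemma}\label{lem:exist}
System \eqref{eq:phat}--\eqref{eq:gain} has a solution on $[t_1,\infty)$, and every solution on a shorter interval extends to one on $[t_1,\infty)$.
\end{lemma}

\begin{proof}
The functions $\hat p$, $H$ and $\hat v$ are measurable in $t$ and depend continuously on the past of $\hat x$. For each integer $i\ge1$, put $\hat x^i=\hat x_1$ for $t\le t_1$. Continue $\hat x^i$ by integrating the right side of \eqref{eq:est}, evaluated on the delayed path $\hat x^i(\cdot-1/i)$ and with $\sign(0)=0$. These paths have a common Lipschitz constant. Along a subsequence they converge locally uniformly to a path $\hat x$, and their relay values converge weak-$*$ to functions $\mu_1,\mu_2$ with values in $[-1,1]$.

At every time at which the limiting $\hat p$ is nonzero, the first relay values converge to its sign. By dominated convergence, $\mu_1\in\Sign(\hat p)$ almost everywhere. In the same way $\mu_2\in\Sign(H)$. Passing to the limit in the integral equation gives \eqref{eq:est}. The same construction can be started from any given history.
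\end{proof}

From now on, put $\sigma=(1+\gamma)d^*\varepsilon$ when discussing the proposed algorithm, and let
\[
z=x-\hat x,\qquad p=e^\top z,\qquad \ell=\bar e^\top z.
\]
Then $x-y=(d^*+p)e+\ell\bar e$, so $|d-d^*|\le\norm{z}$. Since $\dot e=\dot\vartheta\bar e$, $\dot{\bar e}=-\dot\vartheta e$ and $|\dot\vartheta|\le\Omega$, the error dynamics are
\begin{equation}\label{eq:err}
(\dot p,\dot\ell)=b-\kappa(\mu_1,\mu_2),\qquad \norm{b}\le\norm{\dot x-\hat v}+\Omega\norm{z}.
\end{equation}

\begin{lemma}\label{lem:relay}
Under Assumption~\ref{as:small}, the following hold at almost every $t\ge t_1$ at which $\norm{z}\le\gamma d^*$ and $\norm{b}\le\kappa/2$.
\begin{enumerate}
\item[(i)] If $|\ell|>\sigma$, then $\frac{d}{dt}|\ell|\le-\kappa/2$.
\item[(ii)] If $t\ge t_1+w$, $|\ell|\le\sigma$ on $[t-w,t]$, and $|p|>G(\sigma)$, then $\frac{d}{dt}|p|\le-\kappa/2$.
\end{enumerate}
\end{lemma}

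\begin{proof}
Let $\alpha$ be the angle from $e$ to $\varphi$. Then $|\alpha|\le\arcsin\gamma<\pi/6$, $d\sin\alpha=\ell$ and $d\le(1+\gamma)d^*$. If $|\ell|>\sigma$, then $|\alpha|\ge|\ell|/d>\varepsilon$. So $H=d\sin(\alpha+n)$ has the sign of $\ell$, and $\mu_2=\sign\ell$. In case (ii) we have $S_t(x)\le\sigma$, so Lemma~\ref{lem:phat} gives $|\hat p-p|\le G(\sigma)<|p|$ and $\mu_1=\sign p$. Both claims now follow from \eqref{eq:err}.
\end{proof}

\begin{lemma}\label{lem:early}
Under Assumption~\ref{as:small}, every solution satisfies $\norm{z}\le\gamma d^*$ on $[t_1,t_2]$, and on $[t_2-w,t_2]$ it satisfies
\begin{equation}\label{eq:box}
|\ell|\le\sigma,\qquad |p|\le G(\sigma).
\end{equation}
\end{lemma}

\begin{proof}
On $[t_1,t_2]$ we have $\norm{\dot z}\le v+\sqrt2\kappa_0\le2\kappa_0$. By Lemma~\ref{lem:acq} and \eqref{eq:par},
\[
\norm{z(t)}\le\kappa_0w/2+2\kappa_0(t-t_1)\le25\kappa_0w\le\gamma d^*.
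\]
Thus $\norm{b}\le v+\Omega d^*=\kappa_0/2$, and Lemma~\ref{lem:relay} applies. Since $|\ell(t_1)|\le\kappa_0w/2$, part (i) gives $|\ell|\le\sigma$ on $[t_1+w,t_2]$. Part (ii) then applies from $t_1+2w$ onward, and $|p(t_1+2w)|\le9\kappa_0w/2$. Hence $|p|\le G(\sigma)$ on $[t_1+11w,t_2]$.
\end{proof}

\subsection{Generalization}\label{sec:general}

\begin{lemma}\label{lem:late}
Under Assumption~\ref{as:small}, every solution satisfies \eqref{eq:box}, $\norm{z}\le\gamma d^*$ and $|\dot\theta-\omega^*|\le\rho$ for $t\ge t_2$.
\end{lemma}

\begin{proof}
By Assumption~\ref{as:small} and subadditivity of $M$,
\[
G(\sigma)+\sigma\le2M(\sigma_*)+\sigma_*<r_1.
\]
So $\norm{z}<r_1$ on $[t_2-w,t_2]$. Let $t_3\in(t_2,\infty]$ be the first time after $t_2$ at which $\norm{z}=r_1$. The map $\Pi$ is nonexpansive and fixes $\dot x(t)$. On $[t_2,t_3)$ we therefore have
\[
\norm{\dot x-\hat v}\le\frac{L_2w}{2}+\frac{2r_1}{w},\qquad
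\norm{b}\le\frac{L_2w}{2}+\Big(\Omega+\frac2w\Big)r_1\le\frac{\kappa_1}{2}.
\]
Lemma~\ref{lem:relay}(i) preserves $|\ell|\le\sigma$ on this interval, and then part (ii) preserves $|p|\le G(\sigma)$. Hence $\norm{z}\le G(\sigma)+\sigma<r_1$ there, which forces $t_3=\infty$.

Up to a constant multiple of $2\pi$, $\theta=\vartheta+\alpha$ with $\alpha=\arctan(\ell/(d^*+p))$. By \eqref{eq:err},
\[
|\dot\alpha|\le\frac{\norm{(\dot p,\dot\ell)}}{d}\le\frac{2\kappa_1}{d^*/2}=\gamma\rho .
\]
It follows that $|\dot\theta-\omega^*|\le\rho_0+\gamma\rho=\rho$.
\end{proof}

\subsection{Indistinguishable Targets}\label{sec:indist}

Displacing the target along the line of sight leaves the bearing unchanged. Such a displacement inherits the roughness of $\varphi$, so it must be smoothed to remain in $\X$, and the noise must conceal the smoothing error. The next lemma gives the cost of smoothing. It is a vector form of the duality in \cite{korneichuk,arestov}.

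\begin{lemma}\label{lem:mask}
Let $A,\delta>0$, and let $f:\R\to\R^2$ be Lipschitz with constant at most $c_kA^{1/k}\delta^\beta$. Then there is $g:\R\to\R^2$ with $\norm{g^{(k)}}_\infty\le A$ and $\norm{g-f}_\infty\le\delta$.
\end{lemma}

\begin{proof}
Let $\psi\in C_c^\infty(\R;\R^2)$. Integration by parts, Lemma~\ref{lem:KS} with $m=1$, and the weighted arithmetic--geometric mean inequality give
\begin{align*}
\Big|\int f^\top\psi^{(k)}\Big|
&\le c_kA^{1/k}\delta^\beta\norm{\psi^{(k-1)}}_1
\le\big(kA\norm{\psi}_1\big)^{1/k}\big(\delta\norm{\psi^{(k)}}_1/\beta\big)^{\beta}\\
&\le A\norm{\psi}_1+\delta\norm{\psi^{(k)}}_1 .
\end{align*}
By the Hahn--Banach theorem, the functional $(\psi,\psi^{(k)})\mapsto\int f^\top\psi^{(k)}$ extends to $L^1\times L^1$ with the same bound. So there are $f_1,f_2\in L^\infty(\R;\R^2)$ with $\norm{f_1}_\infty\le A$, $\norm{f_2}_\infty\le\delta$ and
\[
\int f^\top\psi^{(k)}=\int f_1^\top\psi+\int f_2^\top\psi^{(k)}
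\]
for all $\psi$. The $k$th distributional derivative of $f-f_2$ is then $(-1)^kf_1$. Take $g$ to be the continuous representative of $f-f_2$.
\end{proof}

Fix a smooth $\chi:\R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. Given $t_0\ge0$ and $g:\R\to\R^2$, put
\begin{equation}\label{eq:xg}
x_g(t)=\chi(t-t_0)R(\omega^*t)g(t).
\end{equation}

\begin{lemma}\label{lem:rotate}
For each $\gamma\in(0,1)$ there is $r>0$, independent of $t_0$, such that $\pm x_g\in\X$ whenever $\norm{g}_\infty\le r$ and $\norm{g^{(k)}}_\infty\le(1-\gamma)L$.
\end{lemma}

\begin{proof}
As $r\to0$, Lemma~\ref{lem:KS} with $m=\infty$ gives $\norm{g^{(i)}}_\infty=O(r^{1/k})$ for $0\le i<k$. By Leibniz's rule and $k\ge2$, we get $\norm{\dot x_g}_\infty=O(r^{1/k})$ and $\norm{x_g^{(k)}}_\infty\le(1-\gamma)L+O(r^{1/k})$.
\end{proof}

\subsection{Main Results}\label{sec:main}

The first theorem is the uncertainty principle. It applies to every controller in the sense of Definition~\ref{def:controller}.

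\begin{theorem}\label{thm:lower}
Let $\eta\in(0,1)$ and $\bar\rho>0$. There are $r_0,\varepsilon_1>0$, depending only on $\eta,\bar\rho,k,L,v,d^*,\omega^*$, with the following property. Let $0<\rho\le\bar\rho$, and suppose that a controller has a noise-free run with a stationary target in which $\limsup_{t\to\infty}|\dot\theta-\omega^*|\le\rho$. Then
\[
E_d(\varepsilon)\ge\min\big\{r_0,\ (1-\eta)D(\varepsilon,\rho)\big\},\qquad 0<\varepsilon\le\varepsilon_1 .
\]
If $\limsup_{t\to\infty}|d-d^*|\le r_0$ in that run, the same bound holds for $E_x(\varepsilon)$.
\end{theorem}

\begin{proof}
Let $\gamma=\eta/5$, take $r$ from Lemma~\ref{lem:rotate}, and put $r_0=\min\{r/3,\gamma d^*/2\}$. Choose $\varepsilon_1<1$ so that, for $0<\varepsilon\le\varepsilon_1$,
\begin{equation}\label{eq:eps1}
d^*\varepsilon\le\min\{r_0,\gamma D(\varepsilon,\bar\rho)\},\qquad (1-3\gamma)\varepsilon\le(1-2\gamma)\sin\varepsilon .
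\end{equation}
Let $x_0$ be the position of the stationary target. Below, $y,d,\varphi,\theta$ refer to the given run, which is also an $\varepsilon$-run. If $\limsup|d-d^*|>r_0$, there is nothing to prove. Otherwise there is $t_0$ such that $d\ge(1-\gamma)d^*$ and $|\dot\theta-\omega^*|\le(1+\gamma)\rho$ for $t\ge t_0$.

Put $f(t)=R(-\omega^*t)\varphi(t)$ for $t\ge t_0$, and $f(t)=f(t_0)$ for $t<t_0$. This function is $(1+\gamma)\rho$-Lipschitz. Write $D=D(\varepsilon,\rho)$ and set
\[
\delta=(1-3\gamma)d^*\varepsilon,\qquad a=\min\{2r_0,(1-4\gamma)D\}.
\]
The Lipschitz constant of $af$ is at most
\[
(1+\gamma)(1-4\gamma)\rho D\le(1-3\gamma)\rho D\le c_k\big((1-\gamma)L\big)^{1/k}\delta^\beta .
\]
Lemma~\ref{lem:mask} gives $g$ with $\norm{g^{(k)}}_\infty\le(1-\gamma)L$ and $\norm{g-af}_\infty\le\delta$. Since $\norm{g}_\infty\le3r_0\le r$, both targets $x_\pm=x_0\pm x_g$ belong to $\X$. They equal $x_0$ up to time $t_0$, and afterwards
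\begin{equation}\label{eq:two}
\big\|x_\pm-y-\big(d\pm a\chi(t-t_0)\big)\varphi\big\|\le\delta .
\end{equation}
Now $d-a\ge(1-2\gamma)d^*$, so \eqref{eq:eps1} gives $\delta\le(d-a)\sin\varepsilon$. Hence $x_\pm-y$ never vanishes, and its angle with $\varphi$ is at most $\varepsilon$. The record of the given run, in which $\varphi_m=\varphi$, therefore forms an $\varepsilon$-run with each of $x_+$ and $x_-$.

For $t\ge t_0+1$, \eqref{eq:two} shows that the distances from the agent to the two targets differ by at least $2(a-\delta)$. In particular, $\norm{x_+-x_-}\ge2(a-\delta)$. Both runs have the same $y$ and $\hat x$, so $E_d(\varepsilon)$ and $E_x(\varepsilon)$ are at least $a-\delta$. By \eqref{eq:eps1}, $a-\delta\ge\min\{r_0,(1-5\gamma)D\}$.
\end{proof}

\begin{remark}
Suppose that a controller achieves $d\to d^*$ and $\dot\theta\to\omega^*$ for a stationary target without noise, as the designs in \cite{deghat2010,source,sui2026} do. Letting $\rho\to0$ in Theorem~\ref{thm:lower} gives $E_d(\varepsilon),E_x(\varepsilon)\ge r_0$ for every $\varepsilon>0$. On the class $\X$, such a controller has an error floor that no improvement of the sensor or the estimator removes.
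\end{remark}

\begin{theorem}\label{thm:upper}
Let $\rho,T_c>0$ and $\eta\in(0,1)$, and suppose that Assumptions~\ref{as:target}, \ref{as:noise} and~\ref{as:small} hold. For every $y(0)\ne x(0)$, the algorithm of Section~\ref{sec:alg} has a closed-loop solution on $[0,\infty)$. Every solution has $d(t)>0$ for all $t\ge0$, and $\norm{u}\le2\kappa_0$ after acquisition. For $t\ge T_c$ it satisfies $|\dot\theta-\omega^*|\le\rho$ and
\[
|d(t)-d^*|\le\norm{\hat x(t)-x(t)}\le
\begin{cases}
(1+\eta)\,D(\varepsilon,\rho) & \text{if }\bar\varepsilon=\varepsilon,\\
(1+\eta)\,2^{1/k}D(\varepsilon,\rho) & \text{if }\bar\varepsilon=0.
\end{cases}
\]
In particular, if $\bar\varepsilon=0$ and there is no noise, then $\hat x(t)=x(t)$ and $d(t)=d^*$ for all $t\ge T_c$. In that case $\dot\theta=\omega^*$ on $[T_c,\infty)$, except on a set of measure at most $\eta$ in each unit interval.
\end{theorem}

\begin{proof}
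Existence and the absence of collisions follow from Lemmas~\ref{lem:acq}, \ref{lem:exist}, \ref{lem:early} and~\ref{lem:late}. Since $\kappa_1\le\kappa_0$, \eqref{eq:ctrl} gives $\norm{u}\le v+\sqrt2\kappa_0+\Omega d^*\le2\kappa_0$. Since $t_2\le T_c/2+12w\le T_c$, Lemma~\ref{lem:late} gives the bound on $\dot\theta$ and $\norm{z}\le G(\sigma)+\sigma$ for $t\ge T_c$.

We have $2\sigma\le\sigma_0$, and $(1+\gamma)^2/(1-\gamma)\le1+4\gamma$ because $\gamma\le1/5$. By \eqref{eq:D} and \eqref{eq:MG},
\begin{align*}
G(\sigma)&=\tfrac12M(2\sigma)\le(1+4\gamma)D(\varepsilon,\rho) &&\text{if }\bar\varepsilon=\varepsilon,\\
G(\sigma)&=M(\sigma)\le(1+4\gamma)2^{1/k}D(\varepsilon,\rho) &&\text{if }\bar\varepsilon=0 .
\end{align*}
Adding $\sigma\le\gamma D(\varepsilon,\rho)$ gives the stated error bounds. If $\varepsilon=\bar\varepsilon=0$, then $z=0$ for $t\ge T_c$. Hence $\varphi=e$ and $\dot\theta=\omega^*+\rho_0q$, which proves the last claim.
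\end{proof}

The two bounds together solve Problem~\ref{pr:opt}.

\begin{theorem}\label{thm:minimax}
For every integer $k\ge2$ and all fixed $L,v,d^*,\omega^*,\rho>0$,
\[
\lim_{\varepsilon\to0^+}\frac{\rho\,E^*(\varepsilon,\rho)}{L^{1/k}(d^*\varepsilon)^{1-1/k}}=c_k .
\]
The limit is unchanged if the controllers are required to be causal and collision-free, and to meet their error bounds from any predefined time $T_c>0$ onward.
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1)$. An admissible controller with $E_\omega(\varepsilon)\le\rho$ satisfies the hypothesis of Theorem~\ref{thm:lower} with $\bar\rho=\rho$. Since $D(\varepsilon,\rho)\to0$, we get $E^*\ge(1-\eta)D$ for small $\varepsilon$. Theorem~\ref{thm:upper} with $\bar\varepsilon=\varepsilon$ gives $E^*\le(1+\eta)D$ for small $\varepsilon$, using a controller that has all the additional properties. Let $\eta\to0$.
\end{proof}

It remains to show that the rough probing signal and the factor $2^{1/k}$ are needed in Problem~\ref{pr:exact}.

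\begin{definition}
A controller is \emph{exact} if every noise-free run has $d=d^*$ and $|\dot\theta-\omega^*|\le\rho$ for $t\ge T_c$. It is \emph{regular} if one can choose a noise-free run for each $x\in\X$ that vanishes on $[0,T_c]$, in such a way that the bearing $\varphi$ on $[T_c,\infty)$ depends continuously on $x$. Continuity refers to locally uniform convergence.
\end{definition}

The proposed controller with $\bar\varepsilon=0$ is exact by Theorem~\ref{thm:upper}. It is also regular. Indeed, for a fixed $y(0)\ne0$ all these targets lead to the same acquisition phase, so $\varphi=e$ on $[T_c,\infty)$ does not depend on $x$.

\begin{theorem}\label{thm:price}
Fix $\rho,T_c>0$ and consider an exact controller.
\begin{enumerate}
\item[(i)] In a noise-free run with a stationary target, $\theta$ is not of class $C^k$ on any open subinterval of $(T_c,\infty)$. In particular, $\dot\theta=\omega^*$ cannot hold throughout such an interval.
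\item[(ii)] If the controller is regular, then $\displaystyle\liminf_{\varepsilon\to0^+}E_d(\varepsilon)/D(\varepsilon,\rho)\ge2^{1/k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let the target be at $x_0$, and suppose that $\theta$ is $C^k$ on such an interval. Let $\psi\ge0$ be a nonzero smooth function with compact support in it. For small $a>0$, the target $x_0+a\psi\varphi$ belongs to $\X$ and produces exactly the same bearings. Its distance from the agent is $d^*+a\psi$, which contradicts exactness.

(ii) Fix $\gamma\in(0,1)$, take $r$ from Lemma~\ref{lem:rotate}, and use $t_0=T_c$ in \eqref{eq:xg}. Put
\[
\delta=(1-\gamma)d^*\varepsilon,\qquad a=(1-\gamma)2^{1/k}D(\varepsilon,\rho),
\]
so that $a\rho=c_k(2(1-\gamma)L)^{1/k}\delta^\beta$. Let $\varepsilon\in(0,1)$ be small enough that $a+\delta\le2r$ and $\delta\le d^*\sin\varepsilon$. The set
\[
\mathcal K=\big\{g:\R\to\R^2\;:\;\norm{g}_\infty\le(a+\delta)/2,\ \norm{g^{(k)}}_\infty\le(1-\gamma)L\big\}
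\]
is convex and closed under locally uniform convergence. It is compact by Lemma~\ref{lem:KS} and the Arzel\`a--Ascoli theorem.

For $g\in\mathcal K$, let $\varphi_g$ be the bearing in the chosen noise-free run with target $-x_g$. Put $f_g(t)=R(-\omega^*t)\varphi_g(t)$ for $t\ge T_c$, and $f_g(t)=f_g(T_c)$ for $t<T_c$. By exactness, $f_g$ is $\rho$-Lipschitz. Define
\[
\Gamma(g)=\big\{\tilde g\in\mathcal K:\norm{2\tilde g-af_g}_\infty\le\delta\big\}.
\]
This set is convex, and it is nonempty by Lemma~\ref{lem:mask} with $A=2(1-\gamma)L$. By regularity, $g\mapsto f_g$ is continuous, so $\Gamma$ has a closed graph. Lemma~\ref{lem:fan} gives $g\in\Gamma(g)$.

Let $y$ be the agent trajectory in the chosen run for $-x_g$. For $t\ge T_c$, exactness gives $x_g-y=d^*\varphi_g+2x_g$, and hence
\[
\big\|x_g-y-\big(d^*+a\chi(t-T_c)\big)\varphi_g\big\|\le\delta\le d^*\sin\varepsilon .
\]
Up to time $T_c$ the targets $\pm x_g$ coincide. The same record therefore forms an $\varepsilon$-run with the target $+x_g$. In this run $d-d^*\ge a-\delta$ for $t\ge T_c+1$. Since $\delta=o(D(\varepsilon,\rho))$, the lower limit is at least $(1-\gamma)2^{1/k}$. Let $\gamma\to0$.
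\end{proof}

\section{AN EXAMPLE}

For $k=2$ the constant has a simple interpretation. Let the angular velocity alternate between $\omega^*+\rho$ and $\omega^*-\rho$ with half-period $h$. To first order, a range error $a$ adds a triangle wave of amplitude $a\rho h/2$ to the apparent lateral position of the target. By alternating its acceleration between $\pm L$, the target can account for an amplitude $Lh^2/8$, and the noise can account for a further $d^*\varepsilon$. The range error is exposed once
\[
a\rho h/2>Lh^2/8+d^*\varepsilon .
\]
The best half-period is $h=\sqrt{8d^*\varepsilon/L}$, for which the threshold is $a\rho=\sqrt{2Ld^*\varepsilon}$. Theorem~\ref{thm:lower} shows that no other motion does asymptotically better.

With $d^*=10$~m, $L=0.5$~m/s$^2$, $\varepsilon=10^{-3}$~rad and $\rho=0.2$~rad/s, these formulas give $h=0.4$~s and $D=0.5$~m, although the lateral uncertainty $d^*\varepsilon$ is only $1$~cm. These numbers evaluate the asymptotic formula and are not simulation results.

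\section{CONCLUDING REMARKS}

For a planar single integrator and targets with bounded speed and bounded $k$th derivative, we have determined the small-noise trade-off between radius error and angular velocity error, including its constant. The leading term does not depend on the target speed bound, the desired angular velocity or the settling time. Its exponent in $\varepsilon$ is that of numerical differentiation, whether or not the algorithm differentiates its measurements. Without noise, every such target can be localized exactly and held at the exact radius in predefined time.

The results concern worst-case bounded noise, and the threshold $\varepsilon_0$ has not been computed explicitly. The controller uses continuous-time relays and an optimization over trajectories, so a sampled implementation needs further analysis. For exact controllers that are not regular, we know only that the optimal factor lies between $1$ and $2^{1/k}$. Determining it, and finding the corresponding constants for agents with bounded acceleration, are natural next steps.

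\end{document}
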